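# The price of one-sided feedback in bandit correlation clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit correlation clustering, every edge has a positive-type and a negative-type random weight, and playing a clustering reveals only one of the two. We ask how much regret is caused by not seeing the other. For independent edges, $T$ rounds, $m$ edges and vertex degrees $d_v$, we prove three results. (1) If both weights are revealed, the minimax regret is $\Theta(m+\sqrt T\sum_v\sqrt{d_v})$ on every graph. (2) With one-sided feedback, regret $O(m\log 2T+\sqrt T\sum_v\sqrt{d_v\log(1+d_v)})$ is achievable on every graph. (3) The extra logarithm is necessary on all dense graphs, and on random graphs of any diverging average degree. In particular, on the complete graph with $n$ vertices and $T\ge n\ln n$, the minimax regret is $\Theta(n^{3/2}\sqrt{T\log n})$, against $\Theta(n^{3/2}\sqrt T)$ with full feedback. The lower bound hides clusters of logarithmic degree in a random background, where adaptive sampling cannot find them.

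**Keywords** Correlation clustering · Combinatorial multi-armed bandit · Minimax regret · Probability constraint · Planted subgraphs

## 1 Introduction

*Correlation clustering* asks for a partition of the vertices of a graph. An edge inside a cluster is charged its negative-type weight, and an edge between clusters is charged its positive-type weight (Bansal et al. 2004). Gullo et al. (2023) introduced a combinatorial multi-armed bandit (CMAB) version. The weights are random with unknown means, and in every round the learner plays a clustering and observes the charges.

**One-sided feedback.** This feedback is unusually generous. Every clustering reveals one weight of every edge, and the two trivial clusterings together reveal all weights. Gullo et al. note that symmetric weight distributions give full information. They also suggest that seeing half of the arms helps explain why pure exploitation does well in their experiments. This raises a question: *is half of the feedback as good as all of it, up to a constant factor?*

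There are reasons to expect so. The answer is yes on every graph if edges may be arbitrarily dependent (Remark 1). For independent edges, known upper bounds contain an extra logarithm that comes from counting clusterings, but the analogous logarithm for ordinary bandits can be removed (Audibert and Bubeck 2009). We show that here it cannot.

**Contributions.** All results concern independent edges.

- We determine the full-feedback minimax regret of every graph. The same rate holds with one-sided feedback when the means satisfy the probability constraint (Sect. 4.1).
- We give an algorithm for one-sided feedback that, for long horizons, loses at most a factor $O(\sqrt{\log d})$ on graphs of maximum degree $d$. On complete graphs, its worst-case regret is smaller than that of Gullo et al.'s CC-CLCB by a factor $\Omega(\sqrt n)$ (Sect. 4.2).
- Our main result is a matching lower bound. It covers every near-regular graph without dense spots, and yields the minimax rate of all dense graphs and of random graphs (Sect. 5).

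Section 2 reviews related work, Sect. 3 defines the problem, and Sect. 6 concludes. Complete proofs are in the Appendix.

## 2 Background and related work

### 2.1 Correlation clustering

Minimizing the total charge (MIN-CC) is NP-hard (Bansal et al. 2004). The *probability constraint* requires the two weights of each edge to sum to one. Under it, PIVOT is a 5-approximation in expectation on complete graphs (Ailon et al. 2008).

For unknown weights, Gullo et al. (2023) prove gap-dependent upper bounds on the regret. Kuroki et al. (2024) study pure exploration with noisy queries to single pairs, and Cohen and Agmon (2024) study online learning of partitions in hedonic games. To our knowledge, no earlier work determines the minimax regret of the problem considered here.

### 2.2 Combinatorial multi-armed bandits

General semi-bandit results give regret $O(m\sqrt{T\log T})$ (Kveton et al. 2015) and $O(m\sqrt T)$ (Audibert et al. 2014). Independence permits better bounds (Combes et al. 2015; Degenne and Perchet 2016).

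The closest upper bounds are those of Wagenmaker et al. (2021). They depend on a Gaussian width, whose square is $O(m\log|\mathcal X|)$ for an action set $\mathcal X$. On the complete graph this gives a leading term $n^{3/2}\sqrt{T\log n}$, up to factors of $\log T$ that a variant of their algorithm avoids. That leading term is therefore not new. Our upper bound adds the dependence on individual degrees and an additive term nearly linear in $m$.

Logarithmic factors are known to be necessary for linear bandits with changing action sets (Li et al. 2019), and for adversarial subset selection with aggregate feedback (Bacchiocchi et al. 2026). Our setting has a fixed action set, independent arms and semi-bandit feedback, and needs a different construction.

### 2.3 Probing planted subgraphs

Rácz and Schiffer (2020) and Huleihel et al. (2021) study how many adaptive edge queries are needed to detect a planted clique. We need a recovery version of their lower bounds that allows sparse host graphs and free side information, and we prove it as Lemma 3. Deriving the impossibility of recovery from a second moment is in the spirit of Banks et al. (2018). Replacing many weak samples by rare exact queries is an idea also used by Ben-David and Blais (2020).

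## 3 Problem definition

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m\ge1$ edges and degrees $d_v$. Write $E(U)$ for the set of edges inside $U\subseteq V$, and $I(C)$ for the set of intra-cluster edges of a clustering $C$.

An *instance* gives each edge $e$ a random pair $(W_e^+,W_e^-)\in[0,1]^2$ with unknown means $(\mu_e^+,\mu_e^-)$. The pairs are drawn independently across edges and rounds. The loss and the gap of $C$ are

$$f_\mu(C)=\sum_{e\in I(C)}\mu_e^-+\sum_{e\notin I(C)}\mu_e^+,\qquad \Delta(C)=f_\mu(C)-\mathrm{OPT},$$

where $\mathrm{OPT}=\min_Cf_\mu(C)$.

In round $t$ the learner plays $C_t$. Under *one-sided feedback* it observes $W_e^-$ for $e\in I(C_t)$ and $W_e^+$ for the other edges. Under *full feedback* it observes both weights of every edge.

**Problem 1** (Price of one-sided feedback) Determine the minimax regret

$$R_T(G)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t=1}^T\Delta(C_t)$$

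under one-sided feedback, and compare it with its full-feedback counterpart $R_T^{\rm full}(G)\le R_T(G)$.

Learners have unlimited computation. Replacing each reward by one minus that reward shows that maximizing agreements gives the same problem. The answers involve

$$\Phi=\sum_{v}\sqrt{d_v},\qquad \Psi=\sum_v\sqrt{d_v\log_2(1+d_v)}.$$

**Remark 1** If edges may be dependent, both minimax regrets are $\Theta(m\sqrt T)$. The upper bound is that of Audibert et al. (2014). For the lower bound, give all edges the same random pair, which yields a two-action problem with losses scaled by $m$.

## 4 Algorithms

### 4.1 Full feedback and the probability constraint

Under full feedback, *pure exploitation* runs a MIN-CC oracle on the empirical means. It also applies under one-sided feedback if $\mu_e^++\mu_e^-=1$ for all $e$: the unseen weight of each edge is recorded as one minus the observed weight.

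**Theorem 1** *For all $G$ and $T$, $R_T^{\rm full}(G)=\Theta(m+\Phi\sqrt T)$. The same rate holds under one-sided feedback for instances with $\mu_e^++\mu_e^-=1$. In both settings, pure exploitation with an oracle of expected approximation ratio $\gamma$ has expected total loss at most $\gamma T\cdot\mathrm{OPT}+m+20\Phi\sqrt T$.*

*Proof (sketch)* A clustering is an average of random bipartitions, so the estimation error needs to be controlled only on bipartitions. These cost one bit per vertex, and no logarithm appears. See Appendix A.2. □

### 4.2 One-sided feedback

As in Gullo et al. (2023), each edge has an intra-cluster and an inter-cluster *replica*. We identify a clustering with the indicator vector $x\in\{0,1\}^{2m}$ of its replicas, so that its loss is $\langle\mu,x\rangle$. Let $E_j$ be the set of edges $uv$ with $2^j\le\min(d_u,d_v)<2^{j+1}$.

**The CC-Share algorithm.** Algorithm 1 plans each phase in advance. Every replica offers an exploration bonus, which is shared among the planned clusterings that use it. The plan is an approximate equilibrium of this congestion game (Rosenthal 1973). It is a discrete counterpart of the exploration distributions of Agarwal et al. (2014) and Simchi-Levi and Xu (2022), whose phase-by-phase analysis we adapt.

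**Algorithm 1** CC-Share

**Input:** a graph $G$ and an exact MIN-CC oracle.

Set $\hat\mu=0$. For $r=0,1,2,\dots$:

1. Set $\tau=2^r$. For both replicas $i$ of every edge in $E_j$, set $b_i=8+\sqrt{\tau(j+1)2^{-j}}$. Let $B=\sum_ib_i$.
2. Take any list of clusterings $x^1,\dots,x^\tau$. For the current list, define
$$c_s(x)=\sum_ix_i\Big(\hat\mu_i-\frac{b_i}{1+\sum_{s'\ne s}x_i^{s'}}\Big).$$
3. While some $s$ has $c_s(x^s)>\min_xc_s(x)+B/\tau$, replace $x^s$ by a minimizer of $c_s$.
4. Play $x^1,\dots,x^\tau$. Set $\hat\mu_i$ to the mean of this phase's samples of replica $i$, or to $0$ if there are none.

Minimizing $c_s$ is a MIN-CC problem, because adding a constant to all coefficients does not change the minimizers.

**Regret analysis of CC-Share.**

**Theorem 2** *For all $G$ and $T$, CC-Share makes $O(T^3)$ oracle calls and has expected regret $O(\Psi\sqrt T+m\log 2T)$.*

*Proof (sketch)* At an equilibrium, every clustering with a small estimated gap is well sampled. The plan is fixed before its samples are drawn, so the errors on different edges are independent. See Appendix A.3. □

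The algorithm of Gullo et al. does not attain this rate.

**Proposition 1** *Run CC-CLCB with zero initial estimates and an exact oracle that returns a trivial clustering whenever one is optimal. For every $G$ and all large $T$, some instance with deterministic weights gives regret at least $m\sqrt{T\ln T}/8$.*

*Proof* In round $t$, CC-CLCB gives a replica with $N\ge1$ samples the index $\max\{0,\hat\mu-\sqrt{3\ln t/(2N)}\}$. Take $W_e^-=1/2$ and $W_e^+=1/2+\theta$, where $\theta=\sqrt{\ln T/T}$. By induction, all edges have the same indices and only trivial clusterings are played.

Suppose that the singleton clustering is played fewer than $T/8$ times. Let $t\ge7T/8$ be the last round in which the single cluster is played, and put $a=\sqrt{3\ln t/T}\in(\theta,1/2)$. In that round the intra-cluster index is at least $1/2-a$. The inter-cluster index is at most $\max\{0,1/2+\theta-2a\}$, which is smaller. This is a contradiction, so the regret is at least $m\theta T/8$. □

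## 5 Lower bound

**Definition 1** (*Uniform graph*) Let $d\ge2$ and $D\ge1$. A graph is *$(d,D)$-uniform* if all its degrees are at most $d$, it has $m\ge nd/D$ edges, and

$$|E(U)|\le|U|\Big(\frac{Dd|U|}{n}+\frac{\ln d}{10}\Big)\qquad\text{for all }U\subseteq V.\tag{1}$$

Every graph with $m\ge n^2/D$ is $(n,D)$-uniform.

**Theorem 3** *For every $D$ there is $c_D>0$ such that every $(d,D)$-uniform graph satisfies*

$$R_T(G)\ge c_D\,n\sqrt{dT\ln d}\qquad\text{for all }T\ge d.$$

*Proof (sketch)* We plant clusters of average internal degree $\Theta(\ln d)$. A planted edge gains $\eta$ from being inside a cluster. Every other edge gains or loses $\eta$ according to a fair coin, so even an exactly known edge says little about the planted clusters.

A small fraction of the losing edges lose a constant instead. These force the learner to play clusterings with $O(n\ln d)$ internal edges on average. For a suitable $\eta=\Theta(\sqrt{d/(T\ln d)})$, it can then learn only a small fraction of the coins.

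We show that no adaptive choice of these coins finds more than a small fraction of the planted edges. The learner therefore loses $\Omega(\eta n\ln d)$ per round. See Appendices A.4 and A.5. □

**Corollary 1** *On every $(d,D)$-uniform graph, for $T\ge d\ln d$,*

$$R_T(G)=\Theta_D\big(n\sqrt{dT\ln d}\big),\qquad R_T^{\rm full}(G)=\Theta_D\big(n\sqrt{dT}\big).$$

*If $nq\to\infty$, the same holds with high probability for the Erdős–Rényi graph $G(n,q)$, with $d=2nq$ and absolute constants.*

The proof is in Appendix A.6.

## 6 Conclusion

Seeing one weight per edge instead of two costs a factor $\Theta(\sqrt{\log d})$ on uniform graphs. For long horizons it costs at most that much on any graph of maximum degree $d$. The probability constraint removes the cost, even when it holds only for the means.

We have not determined the exact rate on graphs that are far from uniform, where a logarithmic gap between $\Phi$ and $\Psi$ remains. Theorem 2 needs an exact oracle, and the constants in Theorem 3 are far too small to predict experimental behavior.

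## Appendix

### A.1 Preliminaries

Let $V_j=\{v:d_v\ge2^j\}$, $n_j=|V_j|$ and $m_j=|E_j|$. We consider only $j$ with $n_j\ge1$. An edge of $E_j$ has both endpoints in $V_j$, and one of them has degree below $2^{j+1}$. This, and a geometric series for each vertex, give

$$m_j\le2^{j+1}n_j,\qquad\sum_jn_j2^{j/2}\le3.5\,\Phi,\qquad\sum_jn_j\sqrt{(j+1)2^j}\le5\Psi.\tag{2}$$

**Lemma 1** *A graph has at most $\prod_v(1+d_v)\le(1+2m/n)^n$ distinct sets $I(C)$.*

*Proof* The set $I(C)$ consists of all edges whose endpoints lie in one component of $(V,I(C))$. The components are determined by a rooted spanning forest, in which every vertex points to a neighbor or to nothing. The second bound is the AM–GM inequality. □

**Lemma 2** *Suppose that $\mathbb E\exp(\sum_eu_e\zeta_e)\le\exp(\sigma^2\|u\|_2^2/2)$ for all $u\in\mathbb R^E$. Then $\mathbb E\max_C|\sum_{e\in I(C)}\zeta_e|\le10\sigma\Phi$.*

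*Proof* Give the clusters of $C$ independent uniform signs, and let $z_v$ be the sign of the cluster of $v$. The mean of $z_uz_v$ is the indicator of $uv\in I(C)$. Hence

$$\Big|\sum_{e\in I(C)\cap E_j}\zeta_e\Big|\le\max_{z\in\{\pm1\}^{V_j}}\Big|\sum_{uv\in E_j}z_uz_v\zeta_{uv}\Big|.$$

By the sub-Gaussian maximal inequality, the right side has expectation at most $\sigma\sqrt{2m_j\ln 2^{n_j+1}}\le2\sigma\sqrt{m_jn_j}$. Sum over $j$ and use (2). □

### A.2 Proof of Theorem 1

**Upper bound.** Fix $t\ge2$, and let $\zeta_e$ be the error in the estimate of $\mu_e^--\mu_e^+$ after $t-1$ rounds. In both settings, given the past, the pairs recorded in a round are unbiased and independent across edges. Applying Hoeffding's lemma round by round shows that Lemma 2 holds with $\sigma=1/\sqrt{t-1}$. Moreover,

$$f_{\hat\mu}(C)-f_\mu(C)=\sum_e(\hat\mu_e^+-\mu_e^+)+\sum_{e\in I(C)}\zeta_e,$$

and the first sum has mean zero. For an optimal clustering $C^*$, we get

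$$\mathbb Ef_\mu(C_t)\le\gamma\,\mathbb Ef_{\hat\mu}(C^*)+\frac{10\Phi}{\sqrt{t-1}}=\gamma\,\mathrm{OPT}+\frac{10\Phi}{\sqrt{t-1}}.$$

Sum over $t$, and add $m$ for the first round.

**Lower bound.** We use instances with $W_e^-=1-W_e^+$, on which the two feedback models coincide. The gaps of any clustering on the instances $W^+\equiv1$ and $W^+\equiv0$ sum to $m$. The first round thus costs at least $m/2$ on one of them.

Next, draw independent uniform signs $h_e$. Let $W_e^+\sim\mathrm{Ber}(1/2+\theta h_e)$, where $\theta=1/(800\sqrt T)$. Up to a term that does not depend on $C$, the loss is $-2\theta\sum_{e\in I(C)}h_e$.

Take a maximum cut $(V',V'')$ with $\sum_{v\in V'}\sqrt{d_v}\ge\Phi/2$. At least half of the edges of each vertex cross the cut. Form one cluster from $V''$ and those $v\in V'$ whose crossing signs have a positive sum, and leave the other vertices as singletons. Non-crossing edges contribute zero in expectation. The positive part of a sum of $r$ signs has mean at least $\sqrt{r/12}$, by Hölder's inequality and the fourth moment. Hence

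$$\mathbb E\max_C\sum_{e\in I(C)}h_e\ge\Phi/10.$$

Before round $t\le T$, the posterior mean of $h_e$ is $\zeta_e=\tanh(\lambda Y_e)$. Here $Y_e$ is the sum of the observed values of $2W_e^+-1$, and $\lambda=\operatorname{artanh}(2\theta)\le3\theta$. The $\zeta_e$ are independent and symmetric, and

$$\mathbb E\exp(u\zeta_e)\le\mathbb E\cosh(u\lambda Y_e)\le\exp\big(u^2\lambda^2(T+4\theta^2T^2)/2\big)\le\exp(8u^2\theta^2T).$$

Lemma 2 gives $\mathbb E\sum_{e\in I(C_t)}h_e=\mathbb E\sum_{e\in I(C_t)}\zeta_e\le40\theta\sqrt T\,\Phi=\Phi/20$. The expected regret is therefore at least $2\theta T\Phi/20=\Phi\sqrt T/8000$. □

### A.3 Proof of Theorem 2

A subscript $r$ refers to phase $r$. Let $\hat\mu^r$ be the estimate produced by that phase, with $\hat\mu^{-1}=0$. Put $\hat\Delta_r(x)=\langle\hat\mu^r,x\rangle-\min_{x'}\langle\hat\mu^r,x'\rangle$ and $u_r=m+\Psi\sqrt{\tau_r}$. By (2), $m\le B_r\le20u_r$.

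**The plan.** Let $N_i=\sum_sx_i^s$. A replacement changes the potential

$$\sum_i\Big(\hat\mu_iN_i-b_i\sum_{l=1}^{N_i}\frac1l\Big)\in[-B\tau,m\tau]$$

by exactly the change in $c_s$. There are thus at most $2\tau^2$ replacements, each found with at most $\tau$ oracle calls.

For the final list, put $U_r(x)=\sum_ix_ib_i/(N_i+1)$. We have $\sum_sc_s(x^s)\ge\sum_s\langle\hat\mu^{r-1},x^s\rangle-B_r$ and $c_s(x)\le\langle\hat\mu^{r-1},x\rangle-U_r(x)$. Averaging the stopping condition over $s$ gives, for all $x$,

$$\frac1{\tau_r}\sum_s\hat\Delta_{r-1}(x^s)+U_r(x)\le\hat\Delta_{r-1}(x)+\frac{2B_r}{\tau_r}.\tag{3}$$

**The estimation error.** Let $Z_r=\max_x\big(|\langle\hat\mu^r-\mu,x\rangle|-U_r(x)/8\big)$. We claim that

$$\mathbb EZ_r\le30\Psi/\sqrt{\tau_r}.\tag{4}$$

Condition on the list. A replica with $N_i=0$ has error at most $1\le b_i/8$, so it can be dropped.

Fix $j$, and let $\lambda=\frac12\sqrt{\tau_r(j+1)2^{-j}}$. Below, sums run over the replicas of $E_j$ with $N_i\ge1$. The replicas used by one clustering belong to distinct edges, so their errors are independent. Since $1/(8N_i)\le1/(4(N_i+1))$, Hoeffding's lemma gives

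$$\mathbb E\exp\Big(\pm\lambda\sum_ix_i(\hat\mu_i^r-\mu_i)-\frac{\lambda^2}4\sum_i\frac{x_i}{N_i+1}\Big)\le1.$$

By Lemma 1 applied to $(V_j,E_j)$, there are at most $2(1+2^{j+2})^{n_j}\le\exp(3(j+1)n_j)$ distinct exponents. By Jensen's inequality, their maximum has mean at most $3(j+1)n_j$. Divide by $\lambda$ and note that $\lambda/4\le b_i/8$. Class $j$ then contributes at most $6n_j\sqrt{(j+1)2^j/\tau_r}$ to $\mathbb EZ_r$, and (2) gives (4).

**The recursion.** Let $\Gamma_r=\max_x\big(|\hat\Delta_r(x)-\Delta(x)|-\Delta(x)/2\big)\ge0$, so that $\Gamma_{-1}\le m/2$. By (3), $U_r(x)\le\frac32\Delta(x)+\Gamma_{r-1}+2B_r/\tau_r$. Therefore

$$|\langle\hat\mu^r-\mu,x\rangle|\le a+\tfrac3{16}\Delta(x),\qquad\text{where }a=Z_r+\frac{B_r}{4\tau_r}+\frac{\Gamma_{r-1}}8.$$

It follows that $\min_x\langle\hat\mu^r,x\rangle$ is within $a$ of OPT, and hence that $\Gamma_r\le2a$.

Put $y_r=2^r\,\mathbb E\Gamma_r$. By (4), $y_r\le70u_r+y_{r-1}/2$, so $y_r\le140u_r$ by induction.

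Now apply (3) at a point with $\hat\Delta_{r-1}(x)=0$, and use $\Delta\le2\hat\Delta_{r-1}+2\Gamma_{r-1}$. The expected regret of phase $r$ is at most $4B_r+4y_{r-1}\le640u_r$. An incomplete phase costs no more than a complete one. Summing over $r\le\log_2T$ proves the theorem. □

### A.4 Probing one planted set

In A.4 and A.5, $G$ is $(d,D)$-uniform and $d$ is sufficiently large in terms of $D$. Define

$$L=\ln d,\quad A=10^9D^3,\quad k=\Big\lceil\frac{AnL}d\Big\rceil,\quad\pi=\frac kn,\quad\rho=\frac1{60DA}.$$

Since $nd/D\le m\le n^2/2$, we have $n/d\ge2/D$. Thus $k\to\infty$ as $d\to\infty$, and $AL/d\le\pi\le2AL/d$. By (1),

$$|E(U)|\le3DAL\,|U|\qquad\text{whenever }|U|\le k.\tag{5}$$

Consider the following experiment.

- A uniformly random $k$-set $S\subseteq V$ is drawn. Edges in $E(S)$ get the bit $H_e=1$, and the other edges get independent fair bits.
- Each edge joins a set $R$ independently with probability $\rho$. A randomized *prober* is shown $R$ and the bits on $R$.
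- The prober adaptively reads the bits of a set $Q\subseteq E\setminus R$, with $|Q|\le\varepsilon m$.

**Lemma 3** *There is a constant $C_1=C_1(D)$ such that every prober satisfies $\mathbb E|Q\cap E(S)|\le C_1\sqrt\varepsilon\,m\pi^2$.*

*Proof* By conditioning on its seed, we may assume that the prober is deterministic. Put $Z=|Q\cap E(S)|$ and $\ell=\lfloor nL^2/(50Dd)\rfloor$. By (5), $Z\le600D^2A^2\ell$. It therefore suffices to show that

$$\mathbb E\min(Z,\ell)\le2m\pi^2\sqrt{\varepsilon/\rho}.\tag{6}$$

*Truncation.* Let $J_S$ be the set of the first $\ell$ probed edges that lie in $E(S)$, or all of them if there are fewer. Modify the experiment so that later probes in $E(S)$ receive fair bits. This does not change the law of $\min(Z,\ell)$.

Write $\tilde{\mathbb E}$ for expectation in the modified experiment, and $\mathbb E_0$ for the experiment in which all bits are fair. Given $S$, the likelihood ratio of the prober's transcript between the two is

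$$\Lambda_S=\prod_{e\in(R\cap E(S))\cup J_S}2H_e.$$

Let $\bar\Lambda$ be its average over $S$.

For two $k$-sets $S,S'$, put $X=|E(S\cap S')|$. Since $(2H_e)^2=2\cdot2H_e$, the product $\Lambda_S\Lambda_{S'}$ equals $2^{|R\cap E(S\cap S')|+|J_S\cap J_{S'}|}$ times the product of $2H_e$ over the union of the two index sets. The latter product has $\mathbb E_0$-mean one given $R$, because membership of a probe in $J_S\cup J_{S'}$ is decided before its bit is read. As $|J_S\cap J_{S'}|\le\min(X,\ell)$,

$$\mathbb E_0[\Lambda_S\Lambda_{S'}]\le(1+\rho)^X2^{\min(X,\ell)}.\tag{7}$$

*Overlap under the prior.* Let $w(x)=\exp(2\rho x)\,2^{\min(x,\ell)}$, so that $w(x+y)\le w(x)w(y)$.

Consider a set $U$ of size $j\le k$. If $j\le nL/(10Dd)$, then (1) gives $|E(U)|\le jL/5$. Otherwise $\ell\le jL/5$. Together with (5), this yields

$$w(|E(U)|)\le d^{j/10}2^{jL/5}\le d^{j/4}.$$

Let $S,S'$ be independent and uniform. Bound $w(X)$ by the product of $w(|E(U)|)$ over the components $U$ of $G[S\cap S']$ with at least two vertices. Any $j$ given vertices lie in $S\cap S'$ with probability at most $\pi^{2j}$. Summing over all families of disjoint connected sets gives

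$$\ln\mathbb E\,w(X)\le\sum_{U\text{ connected},\ 2\le|U|\le k}\pi^{2|U|}\,w(|E(U)|).$$

The sets of size two contribute at most $3m\pi^4$. There are at most $n(4d)^{j-1}$ connected $j$-sets, because there are at most $4^{j-1}$ plane trees on $j$ vertices, each with at most $nd^{j-1}$ embeddings. The larger sets thus contribute at most

$$4nd\,\pi^4\sqrt d\,\sum_{j\ge3}(4d^{5/4}\pi^2)^{j-2}=O_D(L^2d^{-1/4})\,m\pi^4.$$

For large $d$ we obtain

$$\ln\mathbb E\,w(X)\le4m\pi^4.\tag{8}$$

*Overlap under the posterior.* In the modified experiment, let $S'$ be a conditionally independent copy of $S$ given the transcript. The triple of $S$, $S'$ and the transcript has density $\Lambda_S\Lambda_{S'}/\bar\Lambda$ with respect to two independent uniform sets and an independent fair-bit transcript.

The quantity $\tilde{\mathbb E}\ln\bar\Lambda$ is a relative entropy, so it is nonnegative. By Jensen's inequality, (7) and (8),

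$$\rho\,\tilde{\mathbb E}X\le\tilde{\mathbb E}\ln\big(\exp(\rho X)\bar\Lambda\big)\le\ln\tilde{\mathbb E}\big[\exp(\rho X)\bar\Lambda\big]\le\ln\mathbb E\,w(X)\le4m\pi^4.$$

Let $p_e$ be the posterior probability that $e\in E(S)$. Then $\tilde{\mathbb E}\sum_ep_e^2=\tilde{\mathbb E}X$. Since $Q$ is determined by the transcript, the Cauchy–Schwarz inequality gives

$$\tilde{\mathbb E}Z=\tilde{\mathbb E}\sum_{e\in Q}p_e\le\sqrt{\varepsilon m\cdot4m\pi^4/\rho}.$$

This proves (6). □

### A.5 Proof of Theorem 3

For $d$ bounded in terms of $D$, the claim follows from Theorem 1, since $\Phi\ge2m/\sqrt d\ge2n\sqrt d/D$. So let $d$ be large.

**Parameters.** Choose $\varepsilon=\varepsilon(D)>0$ with $C_1\sqrt\varepsilon+5D^2\varepsilon\le1/64$. Put

$$K=\Big\lfloor\frac1{4\pi}\Big\rfloor,\quad Y=Km\pi^2,\quad\delta=\frac\rho2,\quad s=\frac{48nL}\delta,\quad N=\Big\lceil\frac{4sT}{\varepsilon^2m}\Big\rceil,\quad\eta=\frac{\delta}{64\sqrt N}.$$

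Then $AnL/(5D)\le Y\le AnL\le s$. By the choice of $A$,

$$3\sqrt{snL}\le228\sqrt{DA}\,nL\le Y/16.\tag{9}$$

Since $T\ge d$, we have $N=\Theta_D(TL/d)$. In particular, $N\le T/64$ and $\eta YT=\Omega_D(n\sqrt{dTL})$.

We construct a random instance on which every learner has expected regret at least $\eta YT/4$. Suppose, for a contradiction, that some learner has smaller expected regret.

**The random instance.** Draw independent uniform $k$-sets $S_1,\dots,S_K$, and let $P=\bigcup_aE(S_a)$. Then $\mathbb E|P|\le Y$. By (5), we always have $|P|\le DAnL\le\min(s,5D^2Y)$.

Set $H_e=1$ on $P$, and draw independent fair bits elsewhere. Each edge with $H_e=0$ joins a set $F$ independently with probability $\delta$. Let $W_e^+\equiv1/2$ and $W_e^-\sim\mathrm{Ber}(\mu_e^-)$, where

$$\mu_e^-=\begin{cases}1/2-\eta&\text{if }H_e=1,\\1/2+\eta&\text{if }H_e=0\text{ and }e\notin F,\\1&\text{if }e\in F.\end{cases}$$

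Write $h_e=2H_e-1$. The *gain* of a clustering is

$$g(C)=\frac m2-f_\mu(C)=\eta\sum_{e\in I(C)}h_e-\Big(\frac12-\eta\Big)|I(C)\cap F|.$$

**Step 1: the optimal gain is large.** Take the clusters $S_a\setminus\bigcup_{b\ne a}S_b$, and leave the other vertices as singletons. All intra-cluster edges are in $P$. Their expected number is at least

$$Km\,\frac{k(k-1)}{n(n-1)}\,(1-2K\pi)\ge\frac7{16}Y.$$

Hence $\mathbb E\max_Cg(C)\ge7\eta Y/16$.

**Step 2: good clusterings are sparse and use planted edges.** Write $I=I(C)$ and $I'=I\setminus P$. Let $\mathcal G$ be the event that every clustering satisfies

- $\sum_{e\in I'}h_e\le3\sqrt{|I'|nL}$, and
- $|I'\cap F|\ge\delta|I'|/4$ whenever $|I'|>s$.

Given $P$, for a fixed $I$, these fail with probabilities at most $\exp(-9nL/2)$ and $\exp(-\delta s/16)=\exp(-3nL)$, by the Hoeffding and Chernoff bounds. By Lemma 1 there are at most $\exp(2nL)$ sets $I$. Thus $\Pr(\mathcal G^c)\le2d^{-n}\le1/m$.

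Suppose that $\mathcal G$ holds. If $|I'|\le s$, then $|I|\le2s$, and (9) gives $g(C)\le\eta|I\cap P|+\eta Y/16$. If $|I'|>s$, then $|I|\le2|I'|$, and

$$g(C)\le\eta|I|-\delta|I'|/16\le-\delta|I|/64.$$

The singleton clustering has gain zero, so $\Delta(C)\ge-g(C)$. On $\mathcal G$, every clustering therefore satisfies

$$g(C)\le\eta|I(C)\cap P|+\frac{\eta Y}{16},\qquad|I(C)|\le2s+\frac{64}\delta\Delta(C).\tag{10}$$

**Step 3: few edges are sampled often.** Let $M$ be the set of edges that are intra-cluster in more than $N$ rounds. By (10), the assumed regret bound, and $\eta\le\delta/64$,

$$\mathbb E\sum_t|I(C_t)|\le2sT+YT+T\le4sT.$$

So $\mathbb E|M|\le4sT/N\le\varepsilon^2m$. Markov's inequality gives $\Pr(|M|>\varepsilon m)\le\varepsilon$.

**Step 4: a prober can simulate the learner.** Give every edge a stack of samples of $W_e^-$, one of which is consumed whenever the edge is intra-cluster. Given $H$, the stacks are independent. Let $\nu_b$ be the law of the first $N$ samples of a stack given $H_e=b$.

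The relative entropy between $\mathrm{Ber}(1/2-\eta)$ and $\mathrm{Ber}(1/2+\eta)$ is at most $16\eta^2$. Pinsker's inequality gives

$$\mathrm{TV}(\nu_0,\nu_1)\le\delta+3\eta\sqrt N\le\rho.$$

Hence there are distributions $\nu,\nu_0',\nu_1'$ such that $\nu_b=(1-\rho)\nu+\rho\nu_b'$ for $b=0,1$.

The stacks can thus be generated as follows. Draw a set $R$ with rate $\rho$, independently of $H$ and the planted sets. Draw the first $N$ samples from $\nu'_{H_e}$ if $e\in R$, and from $\nu$ otherwise. Then draw $\mu_e^-$ and the remaining samples from their conditional law given $H_e$ and the first $N$ samples.

A prober that sees the bits on $R$ can run the learner on these stacks. It reads $H_e$ for $e\notin R$ only when sample $N+1$ of $e$ is requested, and it halts rather than exceed $\varepsilon m$ probes. If $|M|\le\varepsilon m$, its probe set is $Q=M\setminus R$.

For each $a$, this is also a prober in the experiment of Lemma 3 with $S=S_a$: it draws the other planted sets itself and overwrites their bits with ones. Summing over $a$ gives $\mathbb E|P\cap Q|\le C_1\sqrt\varepsilon\,Y$. Consequently,

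$$\mathbb E|P\cap M|\le\mathbb E|P\cap R|+\mathbb E|P\cap Q|+5D^2Y\Pr(|M|>\varepsilon m)\le(\rho+C_1\sqrt\varepsilon+5D^2\varepsilon)Y\le\frac Y{32}.$$

**Step 5: conclusion.** An edge outside $M$ is intra-cluster at most $N$ times, so

$$\mathbb E\sum_t|I(C_t)\cap P|\le N\,\mathbb E|P|+T\,\mathbb E|P\cap M|\le YT/16.$$

On $\mathcal G^c$ the gain is at most $\eta m$ per round. By (10), the learner's expected total gain is at most $\eta YT/8+\eta T$. By Step 1, its expected regret is at least

$$\Big(\frac7{16}-\frac18\Big)\eta YT-\eta T\ge\frac{\eta YT}4,$$

because $Y\ge16$. This contradiction proves the theorem. □

### A.6 Proof of Corollary 1

**Uniform graphs.** If $2m/n\le d$, concavity gives $\Phi\le n\sqrt d$ and $\Psi\le n\sqrt{d\log_2(1+d)}$. Also, $m\log2T=O(n\sqrt{dT\ln d})$ for $T\ge d\ln d$. Theorems 1 and 2 give the upper bounds. The lower bounds follow from Theorems 1 and 3, since $\Phi\ge2n\sqrt d/D$. For $d<3$, Theorem 1 suffices.

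**Random graphs.** With high probability, $G(n,q)$ has $2m/n\le d=2nq$, so the upper bounds apply. Extra edges can be given zero weights. It thus suffices to find a spanning $(d,D)$-uniform subgraph, and we take $D=\exp(60)$.

Fix $j\ge1$, and put $x=qj$ and $t=2Dx+(\ln d)/10$. By the Chernoff and union bounds, some $j$-set spans more than $tj$ edges with probability at most

$$\Big[\frac{3n}j\Big(\frac{3x}{2t}\Big)^t\Big]^j.$$

For large $d$, we have $3x/(2t)\le\min(x,1/D)$ and $t-2\ge(\ln d)/20$. The bracket is then at most $(3n/j)\,x^2d^{-3}\le1/d$. Summing over $j$ shows that (1) holds with probability at least $1-2/d$.

Now delete all edges at vertices of degree above $d$. A given present edge is deleted with probability $\exp(-\Omega(d))$. By Markov's inequality and the concentration of $m$, at least $nd/8$ edges remain with high probability. The remaining graph is $(d,D)$-uniform. □

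## References

- Agarwal A, Hsu D, Kale S, Langford J, Li L, Schapire RE (2014) Taming the monster: a fast and simple algorithm for contextual bandits. In: ICML
- Ailon N, Charikar M, Newman A (2008) Aggregating inconsistent information: ranking and clustering. JACM 55(5)
- Audibert JY, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. In: COLT
- Audibert JY, Bubeck S, Lugosi G (2014) Regret in online combinatorial optimization. Math Oper Res 39(1)
- Bacchiocchi F, Cesari T, Colomboni R (2026) An efficient minimax-optimal algorithm for adversarial m-set bandits. arXiv:2608.12231
- Banks J, Moore C, Vershynin R, Verzelen N, Xu J (2018) Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. IEEE Trans Inf Theory 64(7)
- Bansal N, Blum A, Chawla S (2004) Correlation clustering. Mach Learn 56
- Ben-David S, Blais E (2020) A tight composition theorem for the randomized query complexity of partial functions. In: FOCS
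- Cohen S, Agmon N (2024) Online learning of partitions in additively separable hedonic games. In: IJCAI
- Combes R, Talebi MS, Proutiere A, Lelarge M (2015) Combinatorial bandits revisited. In: NIPS
- Degenne R, Perchet V (2016) Combinatorial semi-bandit with known covariance. In: NIPS
- Gullo F, Mandaglio D, Tagarelli A (2023) A combinatorial multi-armed bandit approach to correlation clustering. Data Min Knowl Discov 37
- Huleihel W, Mazumdar A, Pal S (2021) Random subgraph detection using queries. arXiv:2110.00744
- Kuroki Y, Miyauchi A, Bonchi F, Chen W (2024) Query-efficient correlation clustering with noisy oracle. In: NeurIPS
- Kveton B, Wen Z, Ashkan A, Szepesvári C (2015) Tight regret bounds for stochastic combinatorial semi-bandits. In: AISTATS
- Li Y, Wang Y, Zhou Y (2019) Nearly minimax-optimal regret for linearly parameterized bandits. In: COLT
- Rácz MZ, Schiffer B (2020) Finding a planted clique by adaptive probing. arXiv:1903.12050
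- Rosenthal RW (1973) A class of games possessing pure-strategy Nash equilibria. Int J Game Theory 2
- Simchi-Levi D, Xu Y (2022) Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. Math Oper Res 47(3)
- Wagenmaker A, Katz-Samuels J, Jamieson K (2021) Experimental design for regret minimization in linear bandits. In: AISTATS
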